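# A few extra drivers turn accessibility into size-independent local control of sparse networks with finitely many types of dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank conditions tell how many inputs a network needs, but not whether those inputs can move a large network by a noticeable amount. We answer this question for nonlinear networks of bounded degree whose equations come from a finite library of analytic functions. Units may be identical and of any order, and link weights may be repeated or random. Suppose that such a network of $N$ variables satisfies the strong accessibility rank condition with given driver nodes. We prove that $\epsilon N$ further drivers allow all variables to be set independently, within intervals of fixed width around the end of a nominal trajectory. The width, the control time and the input amplitude do not depend on $N$ or on the topology. This holds outside an exponentially small fraction of operating points, and some of the added drivers depend on the point. The rank count is therefore, to within $\epsilon N$, the threshold for size-independent local control. For linear units, the threshold number of signals is the count given by exact controllability theory, which depends on the densities of the types. For linearly coupled units with a nonlinearity such as $\tanh$, the threshold fraction is zero at all densities.

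---

The number of inputs needed to control a network is usually found from a rank condition. For a linear system $\dot{\mathbf x}=\Phi\mathbf x+B\mathbf u$, Kalman's test [1] reduces to a matching problem when the nonzero entries of $\Phi$ are independent [2,3]. For arbitrary entries, exact controllability theory (ECT) identifies the minimum number of signals with the largest geometric multiplicity of an eigenvalue of $\Phi$ [4]. Passing the test does not make control practical. The energy can grow exponentially with the size of the network, and the Gramian can be numerically singular [5–7]. Positive results on the cost of control have mostly concerned linear networks with additional structure, such as a partition with small boundaries [7] or localized interactions [8].

Individual dynamics makes this gap conspicuous. If every node has its own independent self-loop, a single signal passes the test for any network [9]. Zhao, Wang, Liu and Slotine [10] argued that this answer is misleading, and instead let the units belong to a few repeated types. For linear units they found a driver fraction that is symmetric in the densities of the types and smallest when the densities agree. They left general parameter dependency and nonlinear dynamics open. For nonlinear networks the counterpart of Kalman's test is strong accessibility [11]. It has been studied through graphs and hypergraphs [12,13], and the effect of network symmetry on nonlinear rank tests has been examined [14]. These results are qualitative. They guarantee an open set of reachable states, which may be arbitrarily thin when the network is large.

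Here we show that finitely many types are enough to close the gap, for linear and nonlinear dynamics alike. In a network of bounded degree, an arbitrarily small fraction of extra drivers turns the rank condition into a bound that holds at every node and is independent of the size. We know of no earlier bound of this kind for nonlinear networks of arbitrary topology.

We consider

$$\dot{\mathbf x}=F(\mathbf x,\theta)+B\mathbf u,\qquad \mathbf x\in\mathbb R^N,\quad \theta\in\mathbb R^{N_\theta}. \tag{1}$$

As in [10], each scalar variable is a node, so a unit of order $d$ occupies $d$ nodes. A *library* is a finite set of real-analytic functions on $\mathbb R^k$. A network is *built from the library* if two conditions hold:

- Each $F_i$ is a library function evaluated at $k$ of the variables $x_j,\theta_l$, with repetitions allowed.
- Each variable occurs in at most $k$ of the $F_i$.

Parameters that never occur are discarded, so $N_\theta\le kN$, and $N_\theta=0$ is allowed. Repeated self-loops and identical link weights are constants inside the library functions, and may be any real numbers. Random link weights are components of $\theta$. An *operating point* is a pair $(\mathbf x^0,\theta)\in[-1,1]^{N+N_\theta}$.

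We call $B$ *accessible* if its columns, together with their iterated Lie brackets with $F$ and with the columns, span $\mathbb R^N$ at some $(\mathbf x,\theta)$. A *driver* at node $i$ is a column equal to the unit vector $e_i$. Let $N_{\rm D}$ be the fewest columns of an accessible $B$, and let $N_{\rm A}$ be the fewest columns of an accessible $B$ made of drivers. For linear $F$, $N_{\rm D}$ is the ECT count at generic $\theta$. We call $B$ *$H$-local* if its entries are nonnegative integers and its row and column sums are at most $H$. A set of drivers is $1$-local.

A set $Y$ of nodes is *steerable with radius $c$*, at an operating point and in time $T$, if some state $\mathbf x^1$ has the following property. Whenever

$$\|\mathbf x(0)-\mathbf x^0\|_\infty\le c\qquad\text{and}\qquad \|\mathbf y-\mathbf x^1\|_\infty\le c,$$

there is a measurable input with all $|u_a(t)|\le1$ that gives $x_i(T)=y_i$ for every $i\in Y$. The maximum norm matters here. A bound on the Gramian gives a Euclidean ball of reachable states, and the largest cube in such a ball has side of order $N^{-1/2}$.

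**Theorem 1.** *Fix a library, an integer $H$ and $\epsilon>0$. For every sufficiently small $T>0$ there is $c>0$ such that the following holds for every network built from the library, of any size $N$, and every accessible $H$-local $B$.*

*There is a set $S$ of at most $\epsilon N$ nodes. For each operating point outside a set of relative volume $e^{-N}$, there is also a set $X$ of at most $\epsilon N$ nodes. At that point and in time $T$:*

*(i) with drivers added at $S$, the nodes outside $X$ are steerable with radius $c$;*

*(ii) with drivers added at $S\cup X$, all nodes are steerable with radius $c$.*

Thus one fixed set of drivers controls nearly all nodes, and a small set adapted to the operating point completes the task. ECT counts independent signals, which may act on any number of nodes. The next result shows that local signals do almost as well.

**Theorem 2.** *Fix a library and $\epsilon>0$. There is $H$ such that every network built from the library has an accessible $H$-local $B$ with at most $N_{\rm D}+\epsilon N$ columns.*

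If $B$ is not accessible, the states reachable at a given time have empty interior [11]. The two theorems therefore give sharp thresholds for steering all nodes at typical operating points. With fewer than $N_{\rm D}$ signals, or fewer than $N_{\rm A}$ drivers, the radius is zero. With $N_{\rm D}+\epsilon N$ local signals, or $N_{\rm A}+\epsilon N$ drivers, it is bounded below independently of $N$.

The proofs are in the Supplemental Material (SM) and have four steps.

1. A few extra drivers make brackets of bounded length sufficient (SM Sec. 1). This gives an invertible sparse matrix that depends on the operating point, and it also yields Theorem 2 (SM Sec. 2).
2. At typical points this matrix has few small singular values. The reason is arithmetic, and uses the finiteness of the library (SM Secs. 3 and 4).
3. A few more drivers remove the small singular values and convert a Euclidean bound into a bound at every node (SM Sec. 5).
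4. A bound of this last kind survives the nonlinear terms (SM Sec. 6).

We first apply the theorems to linear individual dynamics. Take the model of [10] on a network of bounded degree, with finitely many types of units and with link weights that are either random or drawn from a finite set. By linearity and scaling, $N_{\rm D}+\epsilon N$ signals can join any two states of $[-1,1]^N$ with inputs of size-independent amplitude, for typical random weights. The driver fraction studied in [10], with its dependence on the densities, is therefore also the threshold for control with bounded inputs.

Nonlinear individual dynamics behaves differently. Consider units of any order $d\ge1$ with types $\tau(i)$:

$$y_i^{(d)}=f_{\tau(i)}(y_i)+\sum_{l=1}^{d-1}a_l^{\tau(i)}y_i^{(l)}+\sum_{j\ne i} a_{ij}y_j . \tag{2}$$

A *root component* is a strongly connected component of the graph of units that receives no link from outside.

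**Corollary 3.** *Suppose that (2) has bounded degree, finitely many types, and link weights that are random or drawn from a finite set. Suppose that each $f_\tau$ is analytic and satisfies no linear differential equation with constant coefficients. Then $N_{\rm D}=1$, and $N_{\rm A}$ is the number of root components. Hence, at typical operating points, $1+\epsilon N$ local signals steer all nodes with a size-independent radius, for every topology and every assignment of types.*

The proof is in SM Sec. 7. As an example, take a complete binary tree directed away from its root, with identical first-order units and unit weights. If $f(y)=-y$, it needs $(N+1)/2$ signals. If $f(y)=-y+\sigma\tanh y$ with any fixed $\sigma\neq0$, then $1+\epsilon N$ drivers give a radius independent of $N$. Differences between the initial states supply the diversity that the types lack.

The restrictions in the theorems are needed.

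- *Finite library.* Isolated nodes with distinct self-loops in $[0,1/N]$ are accessible from one signal. If a local $B$ has fewer than $N$ columns, some $v\neq0$ satisfies $v^{\mathsf T}B=0$. Then $v^{\mathsf T}\mathbf x$ changes at rate $O(\|v\|_1/N)$, so the radius is $O(1/N)$.
- *Extra drivers.* The path $\dot x_{i+1}=x_i$ is accessible from its first node. With $o(N)$ drivers it contains $\ell\to\infty$ consecutive undriven nodes, and the last of them responds by $O(T^\ell/\ell!)$.
- *Exceptional points.* In the binary tree, two undriven siblings that start in the same state remain equal.
- *Bounded degree.* A star with leaves $\dot x_i=\theta_ix_i+x_0$ is accessible from its hub. If half the leaves are undriven, two of them have parameters within $O(1/N)$, so the radius is $O(1/N)$.

In summary, for bounded-degree networks with finitely many types of analytic dynamics, the qualitative rank condition determines the fraction of inputs needed for size-independent local control at typical operating points. This includes arbitrary repetition of parameters and arbitrary nonlinear couplings. The dependence on type densities found in [10] is a real threshold for linear units, and it disappears for the nonlinear units of Corollary 3.

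Several questions remain. The result is local: the target cube surrounds the end of a nominal trajectory that the proof selects. We give no explicit value for $c$, which may be very small, and its best dependence on $\epsilon$ is unknown. It would also be useful to know which libraries permit size-independent control between distant states, and how to treat networks with hubs.

---

## Supplemental Material

We may assume $\epsilon\le1/8$. The letter $C$ denotes constants that may change from line to line and never depend on the network, on $N$ or on the operating point. We write $\nu(M,\eta)$ for the number of singular values of $M$ below $\eta$, and $v_S$ for the restriction of a vector to $S$.

### 1. Brackets of bounded length

Consider functions that are analytic in $(\mathbf x,\theta)$ and polynomial in symbols $u_a^{(j)}$, $j\ge0$, which stand for the derivatives of the inputs. Let $\mathbb F$ be their field of fractions. With $J=\partial F/\partial\mathbf x$, put

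$$\delta_u=\sum_{a,j}u_a^{(j+1)}\frac{\partial}{\partial u_a^{(j)}},\qquad \delta=(F+B\mathbf u)\cdot\partial_{\mathbf x}+\delta_u,\qquad Lw=Jw-\delta w\quad(w\in\mathbb F^N).$$

Then $L(\phi w)=\phi Lw-(\delta\phi)w$ for $\phi\in\mathbb F$. For a set $\mathcal B$ of constant vectors, let $W_r(\mathcal B)$ be the $\mathbb F$-span of the $L^jb$ with $b\in\mathcal B$ and $j<r$. We have $LW_r\subset W_{r+1}$, so these spaces increase until they become $L$-invariant, which happens by $r=N$. The first lemma is a known equivalence [15]. We include a short proof.

**Lemma 1.** *$B$ is accessible if and only if $W_N(B)=\mathbb F^N$.*

*Proof.* Let $b_a$ be the columns of $B$. In terms of brackets,

$$Lw=-[F,w]-\sum_a u_a[b_a,w]-\delta_uw. \tag{3}$$

So each $L^jb_a$ is an $\mathbb F$-combination of iterated brackets. This proves "if".

Conversely, let $W=W_N(B)$. For large $j$, the derivation $\partial/\partial u_a^{(j)}$ annihilates a basis of $W$, so it preserves $W$. Its commutator with $L$ is $-\partial/\partial u_a^{(j-1)}$ for $j\ge1$, and is $-b_a\cdot\partial_{\mathbf x}$ for $j=0$. By descending induction, all these derivations preserve $W$. Hence so do $\delta_u$ and $[b_a,\cdot\,]$, and by (3) so does $[F,\cdot\,]$. Thus $W$ contains all the iterated brackets. ∎

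From now on $L$ is the operator of the given $B$, even when we enlarge $\mathcal B$.

**Lemma 2.** *Let $B$ be accessible and let $K\ge1$ be an integer.*

*(a) If $B$ is $H$-local, we can adjoin at most $N/K$ unit vectors to its columns so that $W_r=\mathbb F^N$, where $r$ depends only on $k,H,K$.*

*(b) For any $B$, the same holds with at most $2N/K$ real vectors, where $r$ depends only on $k,K$.*

For linear systems with independent entries, related designs with a prescribed controllability index are studied in [16].

*Proof.* If $N\le K$, nothing needs to be adjoined. Assume $N>K$.

We use operators $\sum_l\phi_lL^l$ with $\phi_l\in\mathbb F$. They form a ring in which one can divide on the right by a monic operator. We need the following fact. Given monic $P_1,\dots,P_s$ of order $K$ and arbitrary $Q_1,\dots,Q_s$, there is a monic $Q$ of order $sK$ such that each $QQ_j$ is a left multiple of $P_j$. Indeed, the remainders impose $sK$ linear conditions on the $sK+1$ coefficients of $Q$. Any nonzero solution can be normalized and multiplied on the left by a power of $L$.

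*Selection.* Let $\mathcal B$ start as the set of columns. As long as there is a permitted vector $v$ for which $v,Lv,\dots,L^Kv$ are independent modulo $W_{K+1}(\mathcal B)$, adjoin it. The permitted vectors are the unit vectors in (a) and all real vectors in (b). Each step raises $\dim W_{K+1}$ by $K+1$, so there are at most $N/(K+1)$ steps. At the end, each $e_i$ is sent into $W_{K+1}$ by a nonzero operator of order at most $K$. Normalizing and raising the order gives monic operators $P_i$ of order $K$ with

$$w_i:=P_ie_i\in W_{2K+1}.$$

In case (b), one more vector lets us take all $P_i$ equal, by an argument of Flanders [17]. Let $\Gamma(v)$ be the $\mathbb F$-linear map $Q\mapsto Qv$ from operators of order at most $K$ to $\mathbb F^N/W_{K+1}$. It is $\mathbb R$-linear in $v$ and is never injective. Choose $v^*$ of maximal rank, and $P\ne0$ in the kernel of $\Gamma(v^*)$. Then $\Gamma(v)P$ lies in the image of $\Gamma(v^*)$ for every real $v$. Otherwise $\Gamma(v^*+tv)$ would have larger rank for all but finitely many real $t$. After adjoining $v^*$, we have $Pe_i\in W_{K+1}$ for all $i$, and we normalize $P$ as before.

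*Closure.* Fix $i$. The identity $Le_i=\sum_jJ_{ji}e_j$ can be written as $\sum_jQ_{ij}e_j=0$, with at most $k+1$ terms. Here $Q_{ii}=L-J_{ii}$, and the other $Q_{ij}$ have order zero. Choose a monic $Q$ of order $(k+1)K$ with $QQ_{ij}=R_{ij}P_j$ for all these $j$. Then

$$\sum_jR_{ij}w_j=0,$$

where $R_{ii}$ is monic of order $kK+1$ and the other $R_{ij}$ have order at most $kK$. Consequently

$$V=\operatorname{span}_{\mathbb F}\{L^lw_j:\ l\le kK,\ 1\le j\le N\}$$

is $L$-invariant. It is contained in $W_{(k+2)K+1}(\mathcal B)$.

In case (a), a column $b$ has at most $H$ nonzero entries. Some monic $Q$ of order $HK$ is a left multiple of $P_j$ for every $j$ in its support, so $Qb\in V$. Hence $V+W_{HK}(B)$ is $L$-invariant and contains the columns. By Lemma 1 it equals $\mathbb F^N$. In case (b) we have $Pb\in V$ for every column, and the same argument applies to $V+W_K(B)$. ∎

### 2. Local signals: proof of Theorem 2

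Take an accessible $B$ with $N_{\rm D}$ columns. Lemma 2(b) extends it to a matrix $\tilde B$ with $m\le N_{\rm D}+2N/K$ columns. Some $N\times N$ minor of the vectors $L^jb$, with $j<r$ and $b$ a column of $\tilde B$, is nonzero.

Form the same minor for an $N\times m$ matrix $\beta$ of indeterminates, using the operator $L$ of $\beta$. It is a polynomial in $\beta$ of degree at most $rN$. It is nonzero, because setting $\beta=\tilde B$ and setting the new input symbols to zero recovers the previous minor.

Choose a monomial $\prod\beta_{ia}^{t_{ia}}$ of top degree that occurs in it. By the Combinatorial Nullstellensatz [18], the polynomial is nonzero at some integer point with $0\le\beta_{ia}\le t_{ia}$. By Lemma 1, this is an accessible nonnegative integer matrix whose entries sum to at most $rN$.

Enlarging the column space preserves accessibility. For each row with sum above $H$, set the row to zero and add a driver at that node. Then split each column with sum $s>H$ into $\lceil s/H\rceil$ nonnegative integer columns with sums at most $H$. Each of the two operations adds at most $rN/H$ columns, and the result is $H$-local. Choose first $K$ and then $H$ so that $2/K+2r/H\le\epsilon$. ∎

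### 3. Matrices with finitely many values

For integer matrices, Lemma 4 below is Lück's determinant argument [19]. For complex matrices arising from sofic approximations of a group, the corresponding statement is a theorem of Jaikin-Zapirain [20]. We need arbitrary sparse patterns and arbitrary real values, and give a separate proof by elimination in the manner of Gelfond [21].

Let $m(G)$ be the mean of $\log|G|$ over the unit torus, for a nonzero polynomial $G$ in $q$ variables. Let $\|G\|_1$ be the sum of the moduli of its coefficients. Mahler's inequalities [22] give

$$m(G)\le\log\|G\|_1\le m(G)+q\deg G\,\log2 .$$

Also $m(G)\ge0$ when $G$ has integer coefficients. Put $s(D)=\deg D+m(D)$. For a fixed $\omega\in\mathbb R^q$, let $m_\eta(D)$ be the value of $m$ at the polynomial $\zeta\mapsto D(\omega+\eta\zeta)$.

**Lemma 3.** *Let the coordinates of $\omega$ be algebraically independent over $\mathbb Q$, and let $0<\gamma\le1$. For all sufficiently small $\eta$, every nonzero $D\in\mathbb Z[t_1,\dots,t_q]$ satisfies*

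$$m_\eta(D)\ge\gamma\,s(D)\log\eta .$$

*Proof.* We use induction on $q$. For $q=0$ the left side is nonnegative. Both sides are additive under products, so we may take $D$ irreducible. By induction we may assume that its degree $n$ in $t_q$ is at least one.

Write $s=s(D)\geq n$. Only finitely many $D$ have $s\le2/\gamma$. For these the claim holds for small $\eta$, since $m_\eta(D)\ge\log|D(\omega)|>-\infty$.

Suppose that $s>2/\gamma$ and that the claim fails. Write $t=(t',t_q)$ and $D=\sum_jc_j(t')(t_q-\omega_q)^j$. On the polydisc of radius $\eta$ about $\omega'$, Mahler's inequalities give

$$|c_j|\le e^{Cs}\ \text{ for all }j,\qquad |c_j|\le e^{Cs}\eta^{\gamma s/2}\ \text{ for }j\le\gamma s/2 .$$

Here $C$ depends only on $\omega$.

Let $R(t')$ be the resultant of $D$ and $\partial D/\partial t_q$ with respect to $t_q$. It is a nonzero integer polynomial. It is a Sylvester determinant of size $2n-1$, so $s(R)\le C_1ns$ with $C_1\ge1$ depending only on $q$.

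Compute this determinant in powers of $t_q-\omega_q$. The row belonging to the power $l$ involves only the $c_j$ with $j\le l+1$. So at least $\min(2n-1,\lfloor\gamma s/2\rfloor)\ge\gamma n/4$ rows have norm at most $e^{Cs}\eta^{\gamma s/2}$. Hadamard's inequality gives

$$m_\eta(R)\le Cns+\tfrac18\gamma^2ns\log\eta .$$

The induction hypothesis, with $\gamma^2/(16C_1)$ in place of $\gamma$, gives $m_\eta(R)\ge\frac1{16}\gamma^2ns\log\eta$. These two bounds are incompatible once $\eta$ is small, independently of $D$. ∎

**Lemma 4.** *Fix a finite set $\Omega\subset\mathbb R$, a bound on the number of nonzero entries per row and column, and $\epsilon>0$. There is $\eta>0$ such that every invertible $N\times N$ matrix $M$ obeying this bound, with nonzero entries in $\Omega$, has $\nu(M,\eta)\le\epsilon N$.*

*Proof.* The field $\mathbb Q(\Omega)$ is a finite extension of some $\mathbb Q(\omega)$, where $\omega$ has algebraically independent coordinates. Let $\alpha$ be the column vector of a basis of this extension. For $a\in\mathbb Q(\Omega)$, define the matrix $\pi(a)$ over $\mathbb Q(\omega)$ by $\pi(a)\alpha=a\alpha$. Then $\pi$ is a ring homomorphism.

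Apply $\pi$ to the entries of $M$, and multiply by a fixed common denominator $\kappa$. We obtain an invertible matrix $\hat M(\omega)$ whose entries are values of polynomials from a fixed finite subset of $\mathbb Z[t]$. It satisfies

$$\hat M(\omega)(v\otimes\alpha)=\kappa\,(Mv)\otimes\alpha .$$

The polynomial $D(t)=\det\hat M(t)$ is nonzero and has $s(D)\le CN$.

Let $\nu=\nu(M,\eta)$. By sparsity, $\|\hat M(t)\|\le C$ and $\|\hat M(t)-\hat M(\omega)\|\le C\eta$ on the polydisc of radius $\eta$ about $\omega$. So $\hat M(t)$ has at least $\nu$ singular values below $C\eta$ there. Hence $m_\eta(D)\le CN+\nu\log\eta$. Lemma 3 now gives

$$\nu\le C\gamma N+CN/|\log\eta| .$$

Choose $\gamma$ small, and then $\eta$ small. ∎

### 4. Typical operating points

Let $B$ be accessible and $H$-local. Apply Lemma 2(a) with $K=\lceil1/\epsilon\rceil$, and let $S$ be the set of adjoined nodes. Choose a basis of $\mathbb F^N$ among the vectors $L^jb$ with $j<r$, and use it as the columns of a matrix $M(z)$. Here

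$$z=(\mathbf x,\theta,\xi),\qquad \xi_{a,j}=8u_a^{(j)}\quad(j<r),$$

and we let every coordinate of $z$ range over $[-1,1]$.

Each $L^jb$ is computed from a neighborhood of bounded radius, and there are only finitely many labelled neighborhoods of that radius. This has three consequences:

- $M$ has boundedly many nonzero entries per row and column.
- Each entry is one of finitely many analytic functions of boundedly many coordinates.
- Each coordinate occurs in boundedly many entries.

Let $Y$ be any constant matrix, and freeze all coordinates except one, called $t$. Expand $\det(M+Y)$ in the entries that contain $t$. The result has the form

$$h(t)=a\cdot\phi(t,y). \tag{4}$$

Here $a$ is a real vector, $y$ lies in a fixed cube, and $\phi$ is one of finitely many vector-valued analytic functions. The next lemma is a uniform Remez-type inequality. The use of Noetherianity to obtain such bounds goes back to Bautin; see [23].

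**Lemma 5.** *There are $Z$, $C$ and $\alpha>0$ such that every $h\not\equiv0$ of the form (4) has at most $Z$ zeros in $[-1,1]$ and satisfies*

$$\int_{-1}^1|h|^{-\alpha}\,dt\le C\Big(\max_{[-1,1]}|h|\Big)^{-\alpha}.$$

*Proof.* The ring of analytic germs is Noetherian. So near each $(t,y)$, some $\partial_t^p\phi$ is a combination of the lower $t$-derivatives of $\phi$ with analytic coefficients. Differentiating gives such a relation for every larger $p$. By compactness, there are a single $p$ and a single $C$ such that

$$|h^{(p)}(t)|\le C\mu(t),\qquad \mu(t):=\max_{j<p}|h^{(j)}(t)| .$$

By Gronwall's inequality, $\max\mu\le C\mu_0$, where $\mu_0=\min\mu>0$.

We can therefore cut $[-1,1]$ into boundedly many intervals, on each of which $|h^{(j)}|\ge\mu_0/2$ for one $j<p$. Rolle's theorem bounds the number of zeros.

The classical sublevel estimate [24] says that $|g^{(j)}|\ge1$ on an interval, with $j\ge1$, implies $|\{|g|\le\lambda\}|\le C_j\lambda^{1/j}$. It gives $|\{|h|\le\lambda\mu_0\}|\le C\lambda^{1/p}$ for $\lambda\le1$. Take $\alpha=1/(2p)$, and use $\max|h|\le C\mu_0$. ∎

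**Lemma 6.** *There is $\eta>0$, independent of the network, with the following property. For a suitable $\xi^*$,*

$$\nu\big(M(\mathbf x^0,\theta,\xi^*),\eta\big)\le2\epsilon N$$

*at all operating points outside a set of relative volume $e^{-N}$.*

*Proof.* Start at a point of the cube where $\det M\neq0$. Fix $Z+1$ points of $[-1,1]$. By Lemma 5, we can move the coordinates one at a time into this set while keeping the determinant nonzero. At the resulting point $z^*$, the entries of $M$ lie in a finite set independent of the network.

Lemma 4 gives $\eta_0\le1$ with $\nu(M(z^*),\eta_0)\le\epsilon N$. Raise these small singular values to $\eta_0$ by adding a matrix $Y$ of rank at most $\epsilon N$ and norm at most one. Then $D=\det(M+Y)$ satisfies $|D(z^*)|\ge\eta_0^N$.

Fix $\xi=\xi^*$, the value at $z^*$, and average $|D|^{-\alpha}$ over the coordinates of $(\mathbf x,\theta)$ one at a time. By Lemma 5, averaging over a coordinate gives at most $C$ times the value obtained by setting that coordinate to its value in $z^*$. There are at most $(k+1)N$ coordinates, so the full average is at most $C^N$.

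By Markov's inequality, $|D|\ge C^{-N}$ outside a set of relative volume $e^{-N}$. Since $\|M+Y\|\le C$, we get $\nu(M+Y,\eta)\le CN/|\log\eta|$ at such points. This is at most $\epsilon N$ for small $\eta$. Removing $Y$ changes the count by at most $\epsilon N$. ∎

### 5. From most directions to every node

Fix an operating point as in Lemma 6, and write $M$ for the matrix there. We first remove the small singular values.

We use the dual-set sparsification lemma of Boutsidis, Drineas and Magdon-Ismail [25], which builds on [26], with the standard basis as its second family. It reads as follows. Suppose that $v_1,\dots,v_N\in\mathbb R^\nu$ satisfy $\sum v_iv_i^{\mathsf T}=I$, and that $\nu<p\le N$. Then there are weights $s_i\ge0$, at most $p$ of them nonzero, with

$$\sum_i s_iv_iv_i^{\mathsf T}\succeq\big(1-\sqrt{\nu/p}\big)^2I,\qquad s_i\le\big(1+\sqrt{N/p}\big)^2 .$$

Let $U$ be the span of the eigenvectors of $MM^{\mathsf T}$ with eigenvalue below $\eta^2$. If $U=0$, put $X_1=\emptyset$. Otherwise, apply the lemma to the rows of a matrix whose columns are an orthonormal basis of $U$, with $p=\lfloor8\epsilon N\rfloor\ge4\dim U$. We obtain a set $X_1$ of at most $8\epsilon N$ nodes with $\|v_{X_1}\|_2^2\ge\frac\epsilon4\|v\|_2^2$ for $v\in U$.

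For any $v$, the component orthogonal to $U$ has norm at most $\|M^{\mathsf T}v\|_2/\eta$. Therefore

$$\|v\|_2\le C\big(\|M^{\mathsf T}v\|_2+\|v_{X_1}\|_2\big)\qquad\text{for all }v. \tag{5}$$

We need this inequality in $\ell^1$, the dual of the maximum norm. The next lemma provides it. Random sampling of $\ell^1$ norms is classical [27]. Here we use sparsity to avoid a factor that grows with $N$.

**Lemma 7.** *Let $R$ be an $N\times N$ matrix with at most $s$ nonzero entries per row and column, and with $\|R\|_2\le\lambda$, where $0<\lambda<1$. There is a set $X_2$ of at most $2\epsilon N$ indices such that*

$$\|v\|_1\le C\big(\|v-Rv\|_1+\|v_{X_2}\|_1\big)\qquad\text{for all }v,$$

*where $C$ depends only on $s,\lambda,\epsilon$.*

*Proof.* Let $G=R^\ell$, with $\ell$ to be chosen. It has at most $\sigma=s^\ell$ nonzero entries per row and column, and $\|G\|_2\le\gamma:=\lambda^\ell$.

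*Choice of $X_2$.* Call two indices adjacent if the corresponding columns of $G$ have intersecting supports. This graph has degree at most $\sigma^2$. It therefore has at most $N(e\sigma^2)^m$ connected sets of size $m$.

For a connected set $\Gamma$ of size $m$, a *peak set* is a set $\{i:|(Gw)_i|>1\}$ with $w$ supported in $\Gamma$. It has at most $m\sigma$ elements. It is determined by the signs of at most $2m\sigma$ affine functions of $m$ variables. So $\Gamma$ has at most

$$\sum_{j\le m}2^j\binom{2m\sigma}{j}\le(4e\sigma)^m$$

peak sets.

Let $X_0$ contain each index independently with probability $\epsilon$, and put

$$\Lambda=\frac8\epsilon\log\frac{120\sigma^4}{\epsilon}.$$

Call a peak set $I$ of $\Gamma$ *missed* if $|I|\ge\Lambda m$ and $|I\cap X_0|<\epsilon|I|/2$. By Chernoff's bound, this has probability at most $(\epsilon/120\sigma^4)^m$. The expected total size of the missed sets is at most

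$$N\sum_{m\ge1}m\sigma\,(4e^2\sigma^3)^m\Big(\frac{\epsilon}{120\sigma^4}\Big)^m\le N\sum_{m\ge1}m(\epsilon/4)^m\le\epsilon N .$$

Let $X_2$ be the union of $X_0$ and all missed sets, in an outcome with $|X_2|\le2\epsilon N$.

Every peak set now satisfies $|I|\le\frac2\epsilon|I\cap X_2|+\Lambda m$. Split the support of an arbitrary $w$ into connected components. Their images under $G$ have disjoint supports. Adding the inequalities and rescaling gives, for every $h>0$,

$$\#\{i:|(Gw)_i|>h\}\le\frac2\epsilon\,\#\{i\in X_2:|(Gw)_i|>h\}+\Lambda\,|\operatorname{supp}w| . \tag{6}$$

*Integration over levels.* Given $v$ and $h>0$, let $w^h$ keep the entries of $v$ whose modulus exceeds $h/\gamma$. Put $g^h=v-w^h$ and $b(h)=\#\{i:|(Gg^h)_i|>h\}$. Then $b(h)\le\gamma^2\|g^h\|_2^2/h^2$, and so

$$\int_0^\infty b(h)\,dh\le\gamma^2\sum_{j:\,v_j\ne0}v_j^2\int_{\gamma|v_j|}^\infty\frac{dh}{h^2}=\gamma\|v\|_1,\qquad \int_0^\infty|\operatorname{supp}w^h|\,dh=\gamma\|v\|_1 .$$

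Apply (6) to $w^h$ at level $2h$. We get

$$\#\{i:|(Gv)_i|>3h\}\le\frac2\epsilon\,\#\{i\in X_2:|(Gv)_i|>h\}+\Big(1+\frac2\epsilon\Big)b(h)+\Lambda\,|\operatorname{supp}w^h| .$$

Integrating over $h$ gives

$$\|Gv\|_1\le\frac6\epsilon\|(Gv)_{X_2}\|_1+3\Big(1+\frac2\epsilon+\Lambda\Big)\gamma\,\|v\|_1 .$$

As $\ell$ grows, $\Lambda$ grows at most linearly and $\gamma$ decays exponentially. Fix $\ell$ so that the last coefficient is at most $1/2$.

Finally, $I-G=(I+R+\dots+R^{\ell-1})(I-R)$, and $R$ has norm at most $s$ on $\ell^1$. So $\|v-Gv\|_1\le C\|v-Rv\|_1$. Replacing $Gv$ by $v$ on both sides of the previous inequality proves the lemma. ∎

Let $A=MM^{\mathsf T}+\sum_{i\in X_1}e_ie_i^{\mathsf T}$. This matrix has boundedly many nonzero entries per row and column. By (5), its spectrum lies in $[1/C_2,C_2]$ for some constant $C_2>1$. Apply Lemma 7 to $R=I-A/C_2$, and put $X=X_1\cup X_2$. Since $M$ is bounded on $\ell^1$, we conclude that $|X|\le10\epsilon N$ and

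$$\|v\|_1\le C\big(\|M^{\mathsf T}v\|_1+\|v_X\|_1\big)\qquad\text{for all }v. \tag{7}$$

### 6. The nonlinear system: proof of Theorem 1

In case (i), let $B'$ be $B$ with drivers added at $S$, and let $Y$ be the complement of $X$. In case (ii), add drivers at $S\cup X$, and let $Y$ be the set of all nodes.

Take $T\le1$ so small that solutions starting in $[-\frac32,\frac32]^N$, with inputs bounded by one, stay in $[-2,2]^N$. The bound on $T$ depends only on the library and $H$.

Choose the nominal input

$$\bar u_a(t)=\frac18\sum_{j<r}\xi^*_{a,j}\frac{t^j}{j!}$$

on the columns of $B$, and zero on the added columns. It satisfies $|\bar u_a|<1/2$. Let $\bar{\mathbf x}(t)$ be the solution from $\mathbf x^0$, and put $\mathbf x^1=\bar{\mathbf x}(T)$.

*The linearized system.* Let $p$ solve $\dot p=-J^{\mathsf T}p$ along this trajectory, with $p(T)$ supported in $Y$. Sparsity gives $\|p(t)-p(0)\|_1\le Ct\|p(0)\|_1$. For a column $b$ of $B'$, put $y_b=p^{\mathsf T}b$. Then

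$$y_b^{(j)}=(-1)^j\,p^{\mathsf T}L^jb,$$

with $L^jb$ evaluated along the nominal trajectory. Up to sign, the numbers $y_b^{(j)}(0)$ with $j<r$ include all the entries of $M^{\mathsf T}p(0)$.

In case (ii) they also include the entries of $p(0)_X$. In case (i), $p(T)$ vanishes on $X$, so $\|p(0)_X\|_1\le CT\|p(0)\|_1$. For small $T$ this term can be absorbed in (7). In both cases we obtain the first of the bounds

$$\sum_b\sum_{j<r}|y_b^{(j)}(0)|\ge\frac{\|p(0)\|_1}{C},\qquad \sum_b|y_b^{(r)}(t)|\le C\|p(0)\|_1 .$$

The second holds because the vectors $L^rb$ have bounded entries, and each node lies in boundedly many of their supports.

For $\tau\le T$, Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ give

$$\int_0^\tau|y_b|\,dt\ge c_r\tau^r\sum_{j<r}|y_b^{(j)}(0)|-\tau^r\int_0^\tau|y_b^{(r)}|\,dt,$$

with $c_r>0$. Summing over $b$ gives the lower bound $\tau^r(c_r/C-C\tau)\|p(0)\|_1$. Choosing $\tau$ small, we obtain

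$$\int_0^T\|B'^{\mathsf T}p(t)\|_1\,dt\ge\kappa\,\|p(T)\|_1, \tag{8}$$

where $\kappa>0$ depends only on the library, $H$, $\epsilon$ and $T$.

Let $E(\mathbf x,\mathbf u)=\mathbf x(T)_Y$ be the end-point map, and let $\mathcal G=D_{\mathbf u}E(\mathbf x^0,\bar{\mathbf u})$. Use maximum norms for both states and inputs. The image of the unit ball under $\mathcal G$ is compact and convex. Its support function at $p(T)$ is the left side of (8). So this image contains the cube of radius $\kappa$.

*The nonlinear correction.* We use the iteration of Graves [28]. Each $F_i$ has at most $k$ arguments. By Gronwall's inequality, $E$ and $D_{\mathbf u}E$ are therefore Lipschitz in the maximum norms, with constants independent of $N$. Choose $\varrho\le1/2$, also independent of $N$, such that

$$\|D_{\mathbf u}E-\mathcal G\|\le\kappa/2\qquad\text{whenever }\|\mathbf x-\mathbf x^0\|_\infty\le\varrho\text{ and }\|\mathbf u-\bar{\mathbf u}\|_\infty\le\varrho .$$

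Let the initial state and the target lie within $c$ of $\mathbf x^0$ and $\mathbf x^1$. With input $\bar{\mathbf u}$, the error at time $T$ is at most $Cc$.

Given the current error $\mathbf e$, add to the input some $\mathbf v$ with $\mathcal G\mathbf v=\mathbf e$ and $\|\mathbf v\|_\infty\le\|\mathbf e\|_\infty/\kappa$. The new error is at most $\|\mathbf e\|_\infty/2$. The corrections sum to at most $2Cc/\kappa$. For $c\le\varrho$ small enough, this sum is at most $\varrho$, so the iteration stays in the required region. It converges to an input of amplitude at most one that reaches the target exactly.

We have $|S|\le\epsilon N$ and $|X|\le10\epsilon N$, and $S$ does not depend on the operating point. Running the argument with $\epsilon/10$ proves Theorem 1. ∎

### 7. Nonlinear individual dynamics: proof of Corollary 3

Fix the link weights at nonzero values. Let $V$ be the span of the iterated brackets over the meromorphic functions of $\mathbf x$. It is closed under brackets with $F$ and with its own elements. For a real vector $b$ indexed by the units, let $b^{[l]}$ denote $b$ placed in the coordinates $y_i^{(l)}$.

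Suppose that $b^{[d-1]}\in V$. Bracketing $d-1$ times with $F$ gives, up to sign, a constant vector $w\in V$ whose component in the coordinates $y_i$ is $b$. Bracketing $F$ repeatedly with $w$ then gives

$$\big(b_i^{\,j}\,f_{\tau(i)}^{(j)}(y_i)\big)_i^{[d-1]}\in V\qquad\text{for all }j\ge2 . \tag{9}$$

For each type, the functions $f_\tau^{(j)}$ with $j\ge2$ are linearly independent, by hypothesis. So the sequences $(f_\tau^{(j)}(y))_{j\ge2}$ span an infinite-dimensional space as $y$ varies. Choosing the $y_i$ one at a time, we can make the sequences $(b_i^{\,j}f_{\tau(i)}^{(j)}(y_i))_{j\ge2}$ with $b_i\neq0$ linearly independent. Hence the vectors (9) have full rank on the support of $b$. It follows that $e_i^{[d-1]}\in V$ whenever $b_i\ne0$.

Further brackets with $F$ give $e_i^{[l]}\in V$ for all $l$. One more gives the constant vector $(a_{ji})_j^{[d-1]}\in V$, and the argument repeats with this vector. Thus $V$ contains every coordinate of every unit that can be reached from the support of $b$.

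Taking $b=(1,\dots,1)$ shows that $N_{\rm D}=1$. Driving the highest derivative of one unit in each root component also gives accessibility. Conversely, all brackets vanish on a root component that has no driver. This determines $N_{\rm A}$. The last assertion follows from Theorems 1 and 2. ∎
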